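\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\adv}[2]{\mathrm{adv}(#1,#2)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\st}{st}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Policy Iteration on $n$ States Is Polylogarithmic in the Horizon,\\ with Exponent Exactly $n-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of iterations of Howard's Policy Iteration (PI) grows with the horizon $H=1/(1-\gamma)$ on Markov Decision Processes (MDPs) with a given number $n$ of states and any number of actions. The classical guarantee is $\mathcal O(H\log(H/\epsilon))$. We show that, for fixed $n$, all but $\mathcal O(\log^{n-1}H)$ iterations of any run halve the error. Hence $\mathcal O(\log^{n-1}H+\log(1/\epsilon))$ iterations give an $\epsilon$-optimal policy, with no assumption on mixing, smoothness or action gaps. For every $n$ we construct MDPs on which the first term is attained up to a factor $(\log\log H)^{n-2}$. Both bounds extend to growing $n$. They show that the worst-case number of iterations is $H^{o(1)}$ if and only if $n=o(\log H)$.
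\end{abstract}

\section{Introduction}
\subsection{History of the Subject and Previous Works}

Policy Iteration \citep{howard1960} is one of the basic methods for solving an MDP. Consider an MDP with $n$ states, $m$ actions in total, rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. Each iteration of PI contracts the error by $\gamma$, so $\mathcal O(H\log(H/\epsilon))$ iterations produce an $\epsilon$-optimal policy \citep{puterman1994}. This is the same guarantee as for Value Iteration (VI), although in practice PI is much less sensitive to the horizon.

\citet{ye2011}, \citet{hansen2013} and \citet{scherrer2016} removed the dependence on $\epsilon$ and arrived at $\mathcal O(mH\log H)$ iterations. General bounds that avoid $H$ rely on counting policies, such as $\mathcal O(k^n/n)$ for $k$ actions per state \citep{mansour1999}, and they grow with the number of actions. When both $n$ and $H$ grow, PI can take exponentially many iterations in $n$ \citep{fearnley2010,hollanders2012}, even with deterministic transitions and two actions per state \citep{zhong2026}.

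PI is also Newton's method for the Bellman equation \citep{puterman1979}. Under regularity assumptions this gives superlinear convergence near the solution, with constants that depend on the instance \citep{santos2004}. Two global results on Newton's method are closer to ours. For a convex or concave function of \emph{one} variable, \citet{radzik1992} showed that the product of the residual and the slope decreases geometrically; see also \citet[Lemma 3.1]{dadush2020}. For strongly connected systems of positive \emph{polynomial} equations, \citet{esparza2010} showed that the method gains one bit per iteration after a threshold that depends on the system.

Our starting point is the work of \citet{mustafin2025b}, which builds on the geometric view of MDPs of \citet{mustafin2025a}. They proved that PI stops within $m$ iterations on a two-state MDP, whatever the discount factor. They also gave a bound for VI in which the mixing of the optimal policy offsets the dependence on $H$.

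\subsection{Motivation and Contribution}

The two results of \citet{mustafin2025b} suggest a question. Is a small state space enough to make the cost of a long horizon logarithmic, with no mixing assumption and no limit on the number of actions? For PI we show that the answer is yes, and that each additional state costs one more factor of $\log H$.

Let $T(n,H,\epsilon)$ be the worst-case number of iterations that PI needs to reach an $\epsilon$-optimal policy. Our contributions are the following.
\begin{itemize}
\item In any MDP with $n\ge2$ states, at most $6n^2(6\log(8nH))^{n-1}$ iterations of PI fail to halve the error (Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed}). For fixed $n$, this improves the number of iterations from
\[
\mathcal O\big(H\log(H/\epsilon)\big)\qquad\text{to}\qquad
\mathcal O\big(\log^{n-1}H+\log(1/\epsilon)\big).
\]
We know of no earlier bound for general MDPs that is sublinear in $H$ and independent of the number of actions, even for $n=3$.

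\item The exponent $n-1$ is optimal for every $n$. If $\ell=(\log H)/n\ge512$ and $1/H\le\epsilon\le1/2$, then
\begin{equation}\label{eq:both}
\frac{(\ell/96)^{n-1}}{(\log\ell)^{n-2}}\;\le\;T(n,H,\epsilon)\;\le\;(2000\,\ell)^{n-1}
\end{equation}
(Corollaries~\ref{cor:uniform} and~\ref{cor:lower}). Thus $T(n,H,\epsilon)=\ell^{(1+o(1))(n-1)}$ as $\ell\to\infty$, uniformly in $n$.

\item Order $\log H$ states are necessary and sufficient for PI to take $H^{\Omega(1)}$ iterations (Corollary~\ref{cor:threshold}).

\item In the bounds on $T$, the number of states can be replaced by the number of latent states, at the cost of one iteration. They therefore apply to arbitrarily large MDPs whose transitions have small nonnegative rank (Appendix~\ref{app:latent}).
\end{itemize}

\section{Mathematical Setting}
\subsection{Basic MDP Setting}

We use the conventions of \citet{mustafin2025a}. There are $n\ge2$ states and a finite set of actions. An action $a$ belongs to one state $\st(a)$ and has a reward $r^a\in[0,1]$ and a transition distribution $p^a$. The discount factor is $\gamma\in(0,1)$. Adding one constant to all rewards affects neither PI nor the suboptimality of any policy, so any reward interval of length one may be used. Inequalities between vectors are coordinatewise, and $\log$ means $\log_2$.

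A policy $\pi$ selects one action at each state. It has a reward vector $r_\pi$, a transition matrix $P_\pi$ and a value vector
\[
V^\pi=G_\pi r_\pi,\qquad G_\pi=(I-\gamma P_\pi)^{-1}=\sum_{i\ge0}\gamma^iP_\pi^i .
\]
Note that $G_\pi\ge I$ entrywise and $G_\pi\one=H\one$. An optimal policy $\pi^*$ has value $V^*\ge V^\pi$ for all $\pi$. A policy is \textbf{$\epsilon$-optimal} if $\|V^*-V^\pi\|_\infty\le\epsilon$.

The \textbf{advantage} of an action with respect to a vector $V\in\mathbb R^n$ is
\[
\adv aV=r^a+\gamma\,p^a\cdot V-V(\st(a)).
\]
In the geometric picture, $V$ is a hyperplane, actions are points, and the advantage is the height of a point above the hyperplane. We write $\adv\pi V=r_\pi-(I-\gamma P_\pi)V$ for the vector of advantages of the actions of $\pi$. Multiplying by $G_\pi$ gives the standard identity
\begin{equation}\label{eq:pd}
V^\pi-V=G_\pi\,\adv\pi V\qquad\text{for all }\pi\text{ and }V.
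\end{equation}
The \textbf{residual} of $V$ is the vector $R(V)$ with $R(V)(s)=\max_{\st(a)=s}\adv aV$. A policy $\pi$ is \textbf{greedy} for $V$ if $\adv\pi V=R(V)$.

\subsection{Algorithm}

We study Howard's PI without modification. A \textbf{run} is an infinite sequence of policies $\pi_0,\pi_1,\dots$ in which $\pi_{t+1}$ is greedy for $V^{\pi_t}$. The initial policy and the resolution of ties are arbitrary. The \textbf{error} after $t$ iterations is
\[
E_t=\|V^*-V^{\pi_t}\|_1 .
\]
We define $T(n,H,\epsilon)$ as the supremum of $\min\{t:\pi_t\text{ is $\epsilon$-optimal}\}$ over all runs on all MDPs with $n$ states and $\gamma=1-1/H$.

\textbf{Note:} Sections~\ref{sec:lift} and~\ref{sec:upper} use finiteness of the action set only to ensure that greedy and optimal policies exist. Their results also hold when the pairs $(r^a,p^a)$ available at each state form a compact set.

\section{Lifting of the Policy Hyperplane}\label{sec:lift}

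A vertical shift of a hyperplane changes all advantages equally:
\[
\adv a{V+c\one}=\adv aV-c/H .
\]
It therefore preserves the greedy policies. For the analysis, we raise the hyperplane of $\pi_t$ until some state has no action strictly above it. The resulting vector is a lower bound on $V^*$ of the kind introduced by \citet{macqueen1966}.

\begin{definition}
The \textbf{lifted value} and the \textbf{lifted residual} at iteration $t$ are
\[
W_t=V^{\pi_t}+H\Big(\min_sR(V^{\pi_t})(s)\Big)\one,\qquad \rho_t=R(W_t).
\]
We also set $h_t=\|\rho_t\|_\infty$, $\ \Delta_t=\|V^{\pi_{t+1}}-W_t\|_1$ and $e_t=\|V^*-W_t\|_1$.
\end{definition}

\begin{lemma}\label{lem:lift}
For all $t,u\ge0$:
\begin{enumerate}
\item[(1)] $\rho_t\ge0$, and some coordinate of $\rho_t$ is zero;
\item[(2)] $V^{\pi_{t+1}}-W_t=G_{\pi_{t+1}}\rho_t$ and $E_{t+1}=e_t-\Delta_t\le e_t\le E_t$;
\item[(3)] $h_t\le\Delta_t\le e_t\le nHh_t$;
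\item[(4)] $e_t-E_{u+1}\le\|G_{\pi_{u+1}}\rho_t\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\rho_t$ is obtained from $R(V^{\pi_t})$ by subtracting its smallest coordinate from every coordinate. This gives (1).

The policy $\pi_{t+1}$ is greedy for $W_t$, so \eqref{eq:pd} gives $V^{\pi_{t+1}}-W_t=G_{\pi_{t+1}}\rho_t\ge\rho_t\ge0$. Also $R(V^{\pi_t})\ge\adv{\pi_t}{V^{\pi_t}}=0$. Hence
\[
V^{\pi_t}\le W_t\le V^{\pi_{t+1}}\le V^*.
\]
This proves (2) and the first two inequalities of (3).

For every policy $\pi$, \eqref{eq:pd} gives $V^\pi-W_t\le G_\pi\rho_t$. Sum the coordinates. The choice $\pi=\pi^*$ yields $e_t\le nHh_t$, and the choice $\pi=\pi_{u+1}$ yields (4).
\end{proof}

\section{Analysis of Policy Iteration}\label{sec:upper}
\subsection{Our Approach}

Radzik's one-variable argument compares consecutive Newton steps and uses the fact that both the residual and the slope are monotone. In an MDP neither is monotone, since an improvement at one state can create a much larger residual at another.

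We instead compare iterations $t<u$ whose residuals point in nearly the same direction, however far apart they are in time. If $\rho_t$ is nearly a multiple of $\rho_u$, then $G_{\pi_{u+1}}\rho_t$ is nearly the same multiple of the step taken at time $u$. By Lemma~\ref{lem:lift}(4), this multiple of a single step bounds all the progress made from $t$ to $u$. That is enough to run a one-variable argument separately for each direction, and it allows $\mathcal O(\log H)$ slow iterations per direction.

There are few directions. One coordinate of $\rho_t/h_t$ is $0$ and another is $1$. The other $n-2$ matter only up to a constant factor, and only down to about $1/(nH)$. For fixed $n$ this leaves $\mathcal O(\log^{n-2}H)$ possibilities.

Formally, fix an integer $b\ge2$ and put
\begin{equation}\label{eq:lambda}
\lambda=\Big(\frac{b+1}2\Big)^{1/3}\ge\frac98,\qquad K=\big\lceil\log_\lambda(8nH)\big\rceil .
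\end{equation}
Split $[0,1]$ into $K$ \textbf{bins}: the intervals $(\lambda^{-c-1},\lambda^{-c}]$ for $0\le c\le K-2$, and $[0,\lambda^{1-K}]$.

\begin{definition}
Suppose $e_t>0$, so that $h_t>0$. The \textbf{type} of iteration $t$ consists of the first state at which $\rho_t$ equals $0$, the first state at which it equals $h_t$, and the bin of $\rho_t(s)/h_t$ for each of the other $n-2$ states.
\end{definition}

There are at most $n^2K^{n-2}$ types. When $e_t>0$, we measure the step and the residual relative to the remaining error:
\[
x_t=\Delta_t/e_t,\qquad y_t=h_t/e_t .
\]
By Lemma~\ref{lem:lift},
\begin{equation}\label{eq:xy}
x_t,y_t\in\Big[\frac1{nH},1\Big],\qquad e_{t+1}\le E_{t+1}=(1-x_t)e_t\le(1-x_t)E_t .
\end{equation}

\begin{lemma}\label{lem:type}
If iterations $t\le u$ have the same type, then
\[
1-\prod_{i=t}^u(1-x_i)\;\le\;\lambda^2\,\frac{y_t}{y_u}\,x_u .
\]
\end{lemma}

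\begin{proof}
The sequence $e_i$ is nonincreasing and $e_u>0$, so every $x_i$ in the product is defined. Equality of types gives
\[
\frac{\rho_t}{h_t}\le\lambda\Big(\frac{\rho_u}{h_u}+\lambda^{-K}\one\Big).
\]
Apply the nonnegative matrix $G_{\pi_{u+1}}$ and sum the coordinates. Since $nH\lambda^{-K}\le1/8$ and $\Delta_u/h_u\ge1$, Lemma~\ref{lem:lift} gives
\[
e_t-E_{u+1}\le\|G_{\pi_{u+1}}\rho_t\|_1
\le\lambda h_t\Big(\frac{\Delta_u}{h_u}+\frac18\Big)
\le\lambda^2h_t\frac{\Delta_u}{h_u}
=\lambda^2e_t\,\frac{y_t}{y_u}\,x_u .
\]
By \eqref{eq:xy}, $E_{u+1}\le e_t\prod_{i=t}^u(1-x_i)$. Dividing by $e_t$ finishes the proof.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:main}
Let $b\ge2$ be an integer and let $K$ be given by \eqref{eq:lambda}. In every run of PI on an MDP with $n$ states, the inequality
\[
E_{t+1}\le\Big(1-\frac1b\Big)E_t
\]
holds for all but at most $3bn^2K^{n-1}$ values of $t$.
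\end{theorem}

\begin{proof}
Call $t$ \emph{slow} if the inequality fails. A slow iteration has $e_t\ge E_{t+1}>0$, so it has a type, and \eqref{eq:xy} shows that $x_t<1/b$. Let $t_1<\dots<t_M$ be slow iterations of one type. It suffices to prove $M\le3bK$, and we may assume $M\ge b$.

Take $b$ consecutive members $t_j,\dots,t_{j+b-1}$ of this list, and let $\bar x<1/b$ be the arithmetic mean of $x_{t_j},\dots,x_{t_{j+b-1}}$. Dropping the factors of all other iterations, and then using the AM--GM and Bernoulli inequalities, we get
\[
1-\prod_{i=t_j}^{t_{j+b-1}}(1-x_i)\;\ge\;1-(1-\bar x)^b
=\bar x\sum_{i=0}^{b-1}(1-\bar x)^i
\;\ge\;\bar x\sum_{i=0}^{b-1}\Big(1-\frac ib\Big)=\lambda^3\bar x .
\]
The mean $\bar x$ is at least the geometric mean, so Lemma~\ref{lem:type} implies
\[
\lambda\Big(\prod_{i=0}^{b-1}x_{t_{j+i}}\Big)^{1/b}\le\frac{y_{t_j}}{y_{t_{j+b-1}}}\,x_{t_{j+b-1}} .
\]
Put $X_j=\log_\lambda x_{t_j}$ and $Y_j=\log_\lambda y_{t_j}$. These numbers lie in $[-K,0]$ by \eqref{eq:xy}. Taking logarithms,
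\begin{equation}\label{eq:window}
1\le(Y_j-Y_{j+b-1})+\frac1b\sum_{i=0}^{b-1}(X_{j+b-1}-X_{j+i}).
\end{equation}

Sum \eqref{eq:window} over $j=1,\dots,J$, where $J=M-b+1$. For any sequence $Z$ with values in $[-K,0]$ and any lag $v\ge0$,
\[
\Big|\sum_{j=1}^J(Z_{j+v}-Z_j)\Big|=\Big|\sum_{i=1}^v(Z_{J+i}-Z_i)\Big|\le vK .
\]
The $Y$ term has lag $b-1$, and the $X$ terms have average lag $(b-1)/2$. Hence $M-b+1\le\frac32(b-1)K$, which gives $M\le3bK$.
\end{proof}

For a fixed number of states we take $b=2$.

\begin{corollary}\label{cor:fixed}
In every run, all but at most $6n^2(6\log(8nH))^{n-1}$ iterations satisfy $E_{t+1}\le E_t/2$. Consequently, for $0<\epsilon\le1$,
\[
T(n,H,\epsilon)\le6n^2\big(6\log(8nH)\big)^{n-1}+\big\lceil\log(nH/\epsilon)\big\rceil .
\]
\end{corollary}

\begin{proof}
For $b=2$ we have $1/\log\lambda<5.2$. Since $\log(8nH)\ge4$, this gives $K\le6\log(8nH)$. The error starts at $E_0\le nH$ and never increases.
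\end{proof}

When $n$ grows, it is better to use wider bins.

\begin{corollary}\label{cor:uniform}
If $\ell=(\log H)/n\ge1$ and $\epsilon\ge1/H$, then $T(n,H,\epsilon)\le(2000\,\ell)^{n-1}$.
\end{corollary}

\begin{proof}
Take $b=2^{n+1}-1$. Then $\lambda=2^{n/3}$ and
\[
K\le1+\frac{3(3+\log n+n\ell)}n\le7+3\ell\le10\ell .
\]
So there are at most $6n^22^n(10\ell)^{n-1}$ slow iterations. The error is at most $1/H$ once $\lceil b\ln(nH^2)\rceil\le6n2^n\ell$ other iterations have occurred. The total is at most $12n^22^n(10\ell)^{n-1}$. Finally, $n^2\le4^{n-1}$ and $12\cdot2^n\le48^{n-1}$.
\end{proof}

\section{Policy Iteration in a Counter MDP}\label{sec:lower}
\subsection{Our Approach}

We now build an MDP on which PI counts. Counters are the usual source of lower bounds for PI \citep{fearnley2010,ashutosh2020,zhong2026}, but those constructions spend several states on each digit. To match Corollary~\ref{cor:fixed}, every state except one has to carry a whole digit, with almost $\log H$ values.

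The difficulty is that PI updates all states at once. A state that carries a high digit must wait while the lower digits run, although its next increment already has a positive advantage. We occupy such a state with \emph{holding} actions. These are tangents to a very flat parabola whose argument is the value of the lower digits. Whenever the lower digits advance, the next tangent becomes a small improvement. The tangents run out exactly when a carry is due.

Self-loops make PI prefer these small improvements to the large ones. They rescale the undiscounted advantage of an action without changing the value it leads to. The same principle underlies the appeal reduction gadget of \citet{fearnley2015}.

\subsection{Construction}

Let $d=n-1$. The states are $0,\dots,d$. State $d$ has one action, a self-loop with reward $0$. Fix integers $k_0,k\ge2$, put $k_s=k$ for $1\le s<d$, and define
\[
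N=\prod_{s<d}k_s,\qquad w_0=1,\qquad w_{s+1}=2k_sw_s,\qquad w=w_d,\qquad\eta=w^{-3}.
\]
Note that $w\ge4^d\ge4d$.

Write $t\in\{0,\dots,N-1\}$ in mixed radix with digits $t_s\in\{0,\dots,k_s-1\}$, where $t_0$ is the least significant. For $0\le s\le d$ let
\[
q_s(t)=\sum_{i<s}t_iw_i .
\]
By induction, $q_s(t)\le w_s/2-1$ for $s\ge1$. Therefore $q_s(t)$ is a strictly increasing function of the number formed by the digits of $t$ below position $s$. Let $Q_s$ be the set of all values of $q_s$ except the largest one. The tangents we use are
\[
\tau_q(u)=1+2qu-q^2=1+u^2-(u-q)^2 .
\]

\paragraph{Actions.} Each action $a$ at a state $s<d$ is described by an affine function $g_a$, its \textbf{gap}, and a number $\theta_a>0$, its \textbf{priority}. There are two kinds of actions.
\begin{itemize}
\item The \textbf{jump} $J_s(j,c)$ exists for $s\le j<d$ and $1\le c<k_j$, and also for $(j,c)=(s,0)$. Its gap is
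\[
g_a(V)=c+\frac{V(j+1)-V(s)}{w_j}.
\]
It has reward $\theta_ac$ and moves to state $j+1$ with probability $\theta_a/w_j$.
\item The \textbf{hold} $B_s(c,q)$ exists for $s\ge1$, $0\le c<k_s$ and $q\in Q_s$. Its gap is
\[
g_a(V)=\frac{cw_s+V(s+1)-V(s)}\eta+\tau_q\big(V(0)-V(s)\big).
\]
It has reward $\theta_a(cw_s/\eta+1-q^2)$. It moves to state $s+1$ with probability $\theta_a/\eta$ and to state $0$ with probability $2q\theta_a$.
\end{itemize}
With the remaining probability, each action stays at $s$. In both cases the undiscounted advantage is
\begin{equation}\label{eq:undisc}
r^a+p^a\cdot V-V(s)=\theta_a\,g_a(V).
\end{equation}

\paragraph{Priorities.} We arrange the actions at state $s$ in a list of groups. Each jump is a group by itself, and the holds with a common $c$ form a group $B_s(c,\cdot)$. The list begins with
\[
J_s(s,0),\ B_s(0,\cdot),\ J_s(s,1),\ B_s(1,\cdot),\ \dots,\ J_s(s,k_s-1),\ B_s(k_s-1,\cdot),
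\]
where the holds are omitted if $s=0$. It continues with the jumps $J_s(j,c)$ for $j>s$, in lexicographic order of $(j,c)$.

All actions in a group have the same priority. The first group has priority $w^{-5}$. Each later group has the priority of its predecessor divided by $8$ if it is a jump, and divided by $w^5$ if it is a group of holds. Thus
\[
\theta\le\theta_a\le w^{-5},\qquad\text{where }\theta=w^{-5(k+1)}\,8^{-(k_0+\dots+k_{d-1})} .
\]
Each probability of moving is at most $w^{-2}\le1/16$, and all rewards lie in $[-1/4,1/4]$. So we have defined a valid MDP, which we call the \textbf{counter MDP}.

\paragraph{Policies.} Let $\sigma_0(s)=J_s(s,0)$ for $s<d$. For $t\le N-2$, let $j=\min\{i:t_i<k_i-1\}$ be the position of the digit that increases from $t$ to $t+1$, and set
\begin{equation}\label{eq:sigma}
\sigma_{t+1}(s)=\begin{cases}J_s(j,t_j+1)&\text{if }s\le j,\\ B_s(t_s,q_s(t))&\text{if }j<s<d.\end{cases}
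\end{equation}

\subsection{Lower Bound}

The next lemma describes the counter in the absence of discounting.

\begin{lemma}\label{lem:counter}
There are vectors $U_0,\dots,U_{N-1}\in[0,w]^n$ with $U_t(d)=0$ such that:
\begin{enumerate}
\item[(1)] $q_d(t)\le U_t(0)\le q_d(t)+1/4$;
\item[(2)] $g_{\sigma_t(s)}(U_t)=0$ for every $s<d$;
\item[(3)] if $t\le N-2$, $s<d$ and $a=\sigma_{t+1}(s)$, then every other action $a'$ at $s$ satisfies
\[
\theta_{a'}g_{a'}(U_t)\le\theta_ag_a(U_t)-\theta/4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that
\begin{equation}\label{eq:H}
\log H\ge(10k+16)\log w+6(k_0+\dots+k_{d-1}).
\end{equation}
Then every run of PI on the counter MDP that starts at $\sigma_0$ begins with $\sigma_0,\dots,\sigma_{N-1}$, and none of $\sigma_0,\dots,\sigma_{N-2}$ is $\frac12$-optimal. In particular, $T(n,H,\frac12)\ge k_0k^{n-2}-1$.
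\end{theorem}

\begin{proof}
Condition \eqref{eq:H} says that $H\ge w^6/\theta^2$. We first bound the time spent outside state $d$. Let $f(s)=d-s$, and let $\chi$ be the indicator vector of the states $s<d$. For a jump $a$ at $s$ we have $f(s)-p^a\cdot f\ge\theta_a/w$. For a hold,
\[
f(s)-p^a\cdot f=\theta_a(w^3-2qs)\ge\theta_a(w^3-wd)\ge\theta_a .
\]
Since $f\ge0$, every policy $\pi$ satisfies $(I-\gamma P_\pi)f\ge(I-P_\pi)f\ge(\theta/w)\chi$. Hence
\[
G_\pi\chi\le(w/\theta)f\le(w^2/\theta)\one .
\]

By \eqref{eq:undisc}, every action at a state $s<d$ has
\begin{equation}\label{eq:disc}
\adv a{U_t}=\theta_ag_a(U_t)-\frac{p^a\cdot U_t}H .
\end{equation}
The action at $d$ has advantage $0$ with respect to $U_t$. Lemma~\ref{lem:counter}(2) therefore gives $|\adv{\sigma_t}{U_t}|\le(w/H)\chi$, and \eqref{eq:pd} yields
\begin{equation}\label{eq:close}
\|V^{\sigma_t}-U_t\|_\infty\le\frac{w^3}{\theta H}\le\frac\theta{64}.
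\end{equation}
Combining \eqref{eq:disc} and \eqref{eq:close},
\[
\big|\adv a{V^{\sigma_t}}-\theta_ag_a(U_t)\big|\le\frac{2\theta}{64}+\frac wH<\frac\theta8 .
\]
By Lemma~\ref{lem:counter}(3), $\sigma_{t+1}$ is the only greedy policy for $V^{\sigma_t}$ when $t\le N-2$.

Finally, $q_d(N-1)\ge q_d(t)+1$ for $t\le N-2$. Lemma~\ref{lem:counter}(1) and \eqref{eq:close} give
\[
V^*(0)-V^{\sigma_t}(0)\ge V^{\sigma_{N-1}}(0)-V^{\sigma_t}(0)\ge\frac34-\frac\theta{32}>\frac12 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lower}
If $\ell=(\log H)/n\ge512$ and $0<\epsilon\le1/2$, then
\[
T(n,H,\epsilon)\ge\frac{(\ell/96)^{n-1}}{(\log\ell)^{n-2}} .
\]
\end{corollary}

\begin{proof}
Take $k_0=\lfloor\ell/24\rfloor$ and $k=\lfloor\ell/(24\log\ell)\rfloor$. Then $k_0\ge k\ge2$ and $\log w\le n\log\ell$. The right side of \eqref{eq:H} is at most
\[
18kn\log\ell+6nk_0\le n\ell=\log H .
\]
Theorem~\ref{thm:lower} gives at least $k_0k^{n-2}/2$ iterations. It remains to use $k_0\ge\ell/48$ and $k\ge\ell/(48\log\ell)$.
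\end{proof}

Together with Corollary~\ref{cor:uniform}, this proves \eqref{eq:both}. We can also identify the number of states at which the dependence on the horizon becomes polynomial.

\begin{corollary}\label{cor:threshold}
Let $n=n(H)\ge2$ and $H\to\infty$. Then $T(n,H,\frac12)=H^{o(1)}$ if and only if $n=o(\log H)$.
\end{corollary}

\begin{proof}
If $n=o(\log H)$, then $\ell\to\infty$, and Corollary~\ref{cor:uniform} gives
\[
\log T(n,H,\tfrac12)\le\frac{\log(2000\ell)}\ell\,\log H=o(\log H).
\]
Otherwise there is an $\alpha>0$ such that $n\ge\alpha\log H$ for arbitrarily large $H$. For such $H$, take the counter MDP with $k_0=k=2$ and $d=\min\{n-1,\lfloor(\log H)/84\rfloor\}$ digits, and add isolated absorbing states until there are $n$ states. The right side of \eqref{eq:H} equals $84d$. So PI takes at least $2^d-1=H^{\Omega(1)}$ iterations.
\end{proof}

For reaching an exactly optimal policy, a lower bound of $H^{\Omega(1)}$ with $\mathcal O(\log H)$ states also follows from the construction of \citet{zhong2026}. Corollary~\ref{cor:threshold} shows that it holds at constant accuracy, and that at this accuracy fewer states do not suffice.

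\section{Conclusion}

On MDPs with a fixed number $n$ of states, the worst-case number of iterations of PI is $(\log H)^{n-1-o(1)}$ at constant accuracy. Apart from $\mathcal O(\log^{n-1}H)$ exceptional iterations, PI converges at a rate that does not depend on the discount factor. Our bounds on the dependence on $H$ agree up to a constant for $n=2$. For $n\ge3$ they differ by a factor of order $(\log\log H)^{n-2}$, and we leave the removal of this factor open.

\appendix

\section{Additional Notes}

\subsection{MDPs with Few Latent States}\label{app:latent}

An MDP has $\nu$ \textbf{latent states} if there are distributions $\mu_1,\dots,\mu_\nu$ on its states such that every $p^a$ is a convex combination of them. Then $P_\pi=\Phi_\pi\Psi$ for every policy, where $\Psi$ has rows $\mu_1,\dots,\mu_\nu$ and $\Phi_\pi$ is a stochastic $n\times\nu$ matrix.

\begin{corollary}
On an MDP with $\nu\ge2$ latent states, PI reaches an $\epsilon$-optimal policy within $T(\nu,H,\epsilon)+1$ iterations, whatever the numbers of states and actions.
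\end{corollary}

\begin{proof}
Define an auxiliary MDP on the states $1,\dots,\nu$. For each original policy $\pi$, state $z$ has an action with reward $\mu_zr_\pi$ and transition distribution $\mu_z\Phi_\pi$. Let $\hat\pi$ select this action at every $z$. For every $V\in\mathbb R^n$,
\[
r_{\hat\pi}+\gamma P_{\hat\pi}\Psi V=\Psi(r_\pi+\gamma P_\pi V).
\]
Hence $\hat\pi$ has value $\Psi V^\pi$. Since $\Psi\ge0$, the policy $\hat\pi$ is greedy for $\Psi V$ whenever $\pi$ is greedy for $V$. It follows that the auxiliary optimal value is $\Psi V^*$, and that every run $(\pi_t)$ gives a run $(\hat\pi_t)$.

So $\Psi(V^*-V^{\pi_t})\le\epsilon\one$ for some $t\le T(\nu,H,\epsilon)$. For this $t$, \eqref{eq:pd} gives
\[
V^{\pi_{t+1}}\ge V^{\pi_t}+R(V^{\pi_t})\ge r_{\pi^*}+\gamma\Phi_{\pi^*}\Psi V^{\pi_t}\ge V^*-\gamma\epsilon\one .\qedhere
\]
\end{proof}

\subsection{Exact Termination}

\begin{corollary}
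Let $B\ge1$. Suppose that, for each action $a$, the reward $r^a$ and the entries of $\gamma p^a$ are rational with a common denominator at most $2^B$. For fixed $n$, PI reaches an optimal policy in $\mathcal O(B^{n-1})$ iterations, whatever the number of actions.
\end{corollary}

\begin{proof}
The entries of $\gamma p^a$ sum to $\gamma$, so $H\le2^B$. Clear the denominators in each row of $(I-\gamma P_\pi)V^\pi=r_\pi$. The resulting integer matrix has rows of $\ell_1$ norm at most $2^{B+1}$. By Cramer's rule and Hadamard's inequality, each policy value has denominator at most $2^{n(B+1)}$. Distinct values therefore differ by at least $2^{-2n(B+1)}$. Apply Corollary~\ref{cor:fixed} with $\epsilon$ equal to half of this number.
\end{proof}

\subsection{Dependence on the Accuracy}

The term $\log(1/\epsilon)$ in Corollary~\ref{cor:fixed} is also necessary, up to a factor $\log\log(1/\epsilon)$. Let $\gamma\ge1/2$ and let $M\ge1$ be an integer. Put $\beta=1/(2M)$ and $\alpha_i=(1-\beta)^i$, so that $\alpha_i\ge1/2$ for $i\le M$.

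Take an absorbing state with reward $0$ and one other state with actions $0,\dots,M$. Action $i$ has reward $-\alpha_i\beta^i$, stays with probability $(1-\alpha_i)/\gamma$, and is absorbed otherwise. Its value is $-\beta^i$.

When the current action is $t<M$, action $i$ has advantage $\alpha_i(\beta^t-\beta^i)$. This equals $\alpha_{t+2}\beta^t$ for $i=t+1$ and is strictly smaller for every other $i$. So PI started at action $0$ visits all actions in order, and it needs $M$ iterations whenever $\epsilon<(2M)^{-M}$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

\paragraph{The vectors $U_t$.} Fix $t$. By recursion on $s$, define $u_s(t)$ for $0\le s\le d$, and $\psi_s(t)$ and $z_s(t)$ for $0\le s<d$, as follows:
\[
u_s(t)=\sum_{i<s}z_i(t),\qquad
\psi_s(t)=\begin{cases}0&\text{if }q_s(t)=0,\\ \tau_{q_s(t-1)}\big(u_s(t)\big)&\text{if }q_s(t)>0,\end{cases}
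\qquad z_s(t)=t_sw_s+\eta\,\psi_s(t).
\]
Set $U_t(s)=\sum_{i=s}^{d-1}z_i(t)$. Then $U_t(d)=0$, $\ U_t(s)-U_t(s+1)=z_s(t)$ and $U_t(0)-U_t(s)=u_s(t)$.

\paragraph{Part (1).} We show by induction on $s$ that
\begin{equation}\label{eq:small}
q_s(t)\le u_s(t)\le q_s(t)+\frac sw\le q_s(t)+\frac14,\qquad 0\le\psi_s(t)\le w^2 .
\end{equation}
The bounds on $u_s$ follow from those on $\psi_i$ for $i<s$, because $u_s=q_s+\eta\sum_{i<s}\psi_i$. They imply $0\le u_s(t)\le w/2$, and therefore
\begin{equation}\label{eq:tau}
\tau_q(u_s(t))\le1+u_s(t)^2\le w^2\qquad\text{for every }q.
\end{equation}
This gives the upper bound on $\psi_s(t)$. If $q_s(t)>0$, then $q=q_s(t-1)$ satisfies $0\le q<q_s(t)\le u_s(t)$, so $\psi_s(t)=1+q(2u_s(t)-q)>0$. This proves \eqref{eq:small}.

Since $U_t(0)=u_d(t)$ and all $z_s(t)$ are nonnegative, we obtain part (1) and $U_t\in[0,w]^n$.

\paragraph{Part (2).} We have $U_0=0$, which settles $t=0$. Now let $t\le N-2$ and let $j$ be as in \eqref{eq:sigma}. The digits of $t+1$ below position $j$ are zero, so $z_i(t+1)=0$ for $i<j$ and $z_j(t+1)=(t_j+1)w_j$. For $s\le j$ this gives
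\[
U_{t+1}(s)-U_{t+1}(j+1)=(t_j+1)w_j,
\]
so $J_s(j,t_j+1)$ has gap zero at $U_{t+1}$. For $s>j$, digit $s$ is unchanged and $q_s(t+1)>0$. Hence
\[
z_s(t+1)=t_sw_s+\eta\,\tau_{q_s(t)}\big(u_s(t+1)\big),
\]
so $B_s(t_s,q_s(t))$ has gap zero at $U_{t+1}$.

\paragraph{Part (3).} Fix $t\le N-2$ and $s<d$. Let $j$ be as in \eqref{eq:sigma} and let $a=\sigma_{t+1}(s)$. All gaps below are evaluated at $U_t$.

The gap of a jump $J_s(i,c)$ is $c-t_i-\xi/w_i$, where $\xi=\eta\psi_i(t)+\sum_{v=s}^{i-1}z_v(t)\ge0$. If $i=0$, then $\xi=0$. If $i\ge1$, then \eqref{eq:small} gives $\xi\le q_i(t)+(i+1)/w\le w_i/2$. Therefore
\begin{equation}\label{eq:jump}
c-t_i-\tfrac12\le g_{J_s(i,c)}\le c-t_i .
\end{equation}

The gap of a hold is
\[
g_{B_s(c,q)}=(c-t_s)\,w_sw^3+\tau_q(u_s(t))-\psi_s(t).
\]
By \eqref{eq:small} and \eqref{eq:tau}, it is negative when $c<t_s$, and it is always at most $w^4$. For $c=t_s$ there are two cases.

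\emph{Case $s>j$.} The digits below $s$ are not all maximal, so $q_s(t)\in Q_s$ and $a=B_s(t_s,q_s(t))$. For every integer $q\ne q_s(t)$, \eqref{eq:small} gives
\begin{equation}\label{eq:tangent}
\tau_{q_s(t)}(u_s(t))-\tau_q(u_s(t))=(u_s(t)-q)^2-(u_s(t)-q_s(t))^2\ge\frac9{16}-\frac1{16}=\frac12 .
\end{equation}
So $g_a$ exceeds the gap of every other member of its group by at least $1/2$. If $q_s(t)=0$, then $g_a=1$. Otherwise \eqref{eq:tangent} with $q=q_s(t-1)$ gives $g_a\ge1/2$.

\emph{Case $1\le s\le j$.} All digits below $s$ are maximal, so $q_s(t)>0$ and $q_s(t-1)=\max Q_s$. Every $q\in Q_s$ satisfies $q\le q_s(t-1)<u_s(t)$, and hence $\tau_q(u_s(t))\le\psi_s(t)$. So every member of $B_s(t_s,\cdot)$ has a nonpositive gap.

If $s\le j$, then $a=J_s(j,t_j+1)$, and \eqref{eq:jump} gives $g_a\ge1/2$. Thus $\theta_ag_a\ge\theta_a/2$ for every $s$. We now compare $a$ with another action $a'$ at $s$, according to the position of $a'$ in the list.

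\begin{itemize}
\item \emph{$a'$ is in the same group.} This happens only for $s>j$, and \eqref{eq:tangent} gives $\theta_{a'}g_{a'}\le\theta_ag_a-\theta_a/2$.

\item \emph{$a'$ is in an earlier group.} Recall that $t_i=k_i-1$ for $i<j$. Every earlier jump $J_s(i,c)$ therefore has $c\le t_i$. Every earlier hold $B_s(c,q)$ has either $c<t_s$, or $c=t_s$ and $s\le j$. In all these cases $g_{a'}\le0$.

\item \emph{$a'$ is a hold in a later group.} Then $\theta_{a'}\le\theta_aw^{-5}$ and $g_{a'}\le w^4$, so $\theta_{a'}g_{a'}\le\theta_a/4$.

\item \emph{$a'=J_s(i,c)$ lies $v\ge1$ groups after $a$.} The jumps $J_s(i,c')$ with $t_i<c'<c$ precede $a'$. They have positive gaps by \eqref{eq:jump}, so by the second item none of them precedes $a$. There are thus at most $v$ of them, and $g_{a'}\le c-t_i\le v+1$. Since $\theta_{a'}\le8^{-v}\theta_a$, we get $\theta_{a'}g_{a'}\le(v+1)8^{-v}\theta_a\le\theta_a/4$.
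\end{itemize}
In every case $\theta_ag_a-\theta_{a'}g_{a'}\ge\theta_a/4\ge\theta/4$. \qed

\end{document}
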